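# Dividing by the Perturbation: When Zero-th Order Softmax Optimization Diverges

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous perturbation stochastic approximation (SPSA) estimates a gradient from two loss values. In their work on softmax attention, Deng, Li, Mahadevan and Song define it twice. One version multiplies the loss difference by a Gaussian vector. The other, in Spall's classical form, divides by that vector. They analyze the first. The second falls outside the usual theory, which requires finite inverse moments.

We determine what the second version does. In dimension $d\ge3$ it diverges almost surely on the regularized softmax loss, for all bounded non-summable step sizes. With small steps, so does every symmetric unimodal perturbation with bounded density and finite mean. On quadratics, no step-size rule makes the Gaussian version converge, even for $d=2$. Finally, under mild moment assumptions, we show that SPSA with small constant steps works in every dimension if and only if $\Pr[|p_1|\le s]=o(s)$. This is strictly weaker than a finite inverse moment.

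## 1 Introduction

Language models can be fine-tuned from loss values alone [MGN+23]. To study this in a tractable model of attention, Deng, Li, Mahadevan and Song [DLMS23] consider a sum of the softmax regression problems of [DLS23].

**Definition 1.1** (Softmax loss [DLMS23]). For $j\in[n]$ let $A_j\in\mathbb R^{n\times d}$ and $b_j\in\mathbb R^n$, and let $W$ be diagonal. Put
$$L_j(x):=0.5\,\|\langle\exp(A_jx),\mathbf 1_n\rangle^{-1}\exp(A_jx)-b_j\|^2+0.5\,\|WA_jx\|^2 .$$
Let $L:=\sum_jL_j$ and $H:=\sum_jA_j^\top W^2A_j$. For a batch $\mathcal B\subseteq[n]$ of size $B$, let $L_{\mathcal B}:=\frac nB\sum_{j\in\mathcal B}L_j$.

**Definition 1.2** (SPSA [Spa92]). Let $\nu$ be a symmetric law on $\mathbb R$ with no atom at $0$. At time $t$, choose a step size $\eta_t$ and a scale $\epsilon_t$, possibly depending on the past. Then draw a uniform batch $\mathcal B$ and, independently, a vector $p$ with i.i.d. entries of law $\nu$. With $p^{-1}:=(1/p_1,\dots,1/p_d)$, set
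$$x_{t+1}:=x_t-\eta_t\,\frac{L_{\mathcal B}(x_t+\epsilon_tp)-L_{\mathcal B}(x_t-\epsilon_tp)}{2\epsilon_t}\;p^{-1}.$$

Definition 1.4 of [DLMS23] is this estimator with $\nu=\mathcal N(0,1)$. Their Section 2.8 and their convergence theorem use $p$ in place of $p^{-1}$, so our results do not concern that theorem. The two forms agree for random signs. For Gaussians they differ, which raises a question.

> *Does the version that divides by a Gaussian minimize the softmax loss? More generally, which perturbations can one divide by?*

The normal and uniform laws are traditionally excluded from SPSA because they lack inverse moments [Spa03, Cao14]. That does not answer the question. At a point with gradient $g$, the $i$-th entry of the estimate tends, as $\epsilon\to0$, to $g_i$ plus a symmetric Cauchy variable. Its median is correct and its noise vanishes with $g$. Indeed, we will see that the uniform law converges linearly on $\frac12\|x\|^2$ in the plane.

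### 1.1 Our main result

**Theorem 1.3** (Informal version of Theorem 5.1). *Let $d\ge3$, $H\succ0$ and $\nabla L(0)\ne0$. Take any starting point, batch size and fixed scale $\epsilon>0$, and any bounded step sizes with $\sum_t\eta_t=\infty$. For Gaussian $\nu$ there is $c>0$ such that, almost surely,*
$$\|x_T\|\ge\exp\Big(c\sum_{t<T}\eta_t\Big)\quad\text{for all large }T.$$
*If the steps are small enough, the same holds for every symmetric unimodal $\nu$ with bounded density and finite mean.*

For strongly convex $L$, the condition $\nabla L(0)\neq0$ only says that the minimizer is not the origin.

The next result allows any loss. It assumes that the difference quotient is the exact directional derivative, as it is for quadratics and in the limit $\epsilon\to0$.

**Theorem 1.4** (Informal version of Theorem 5.2). *Let $\nu$ be Gaussian and $x_0\ne x^*$. Allow any rule that picks the step size before $p$ is drawn, even one that knows the loss and the minimizer $x^*$. If $d\ge2$, then $\Pr[x_t\to x^*]=0$. If $d\ge3$, there is $\alpha=\alpha(d)>0$ such that the probability of ever reaching distance $r\|x_0-x^*\|$ from $x^*$ is at most $r^\alpha$.*

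Momentum and averaging do not help (Remark 5.3). On $\frac12\|x\|^2$, the log-distance grows by $(d-2)\eta+o(\eta)$ per step (Proposition 5.4).

**Theorem 1.5** (Informal version of Theorems 6.1 and 6.2). *Suppose that $\mathbb E[p_1^4]$ and $\mathbb E[\log^2|p_1|]$ are finite. The following are equivalent.*

- *In every dimension $d\ge2$, on every smooth strongly convex loss, SPSA attains any prescribed accuracy with a suitable scale and all sufficiently small constant steps.*
- *$\Pr[|p_1|\le s]=o(s)$ as $s\to0$.*

The second condition follows from $\mathbb E|p_1|^{-1}<\infty$. The density proportional to $1/\log(e/|t|)$ on $[-1,1]$ shows that it is strictly weaker.

Theorem 1.5 concerns constant steps and makes no claim about almost sure convergence with decreasing steps. The constants $c$ and $\alpha$ above come from compactness and are not explicit.

### 1.2 Related work

**Perturbation laws for SPSA.** Spall's convergence theorem [Spa92] assumes finite inverse moments. Sadegh and Spall [SS98] show that random signs are asymptotically optimal among the admissible laws, and Cao [Cao14] compares admissible laws over short runs. Gerencsér and Vágó [GV01] use Lyapunov exponents to prove geometric convergence of noise-free SPSA with random signs. These are the closest works to ours. We know of no earlier necessary and sufficient condition on $\nu$, and no earlier almost sure divergence theorem for the excluded laws. The multiplicative Gaussian estimator has finite variance and is analyzed in [NS17].

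**Heavy-tailed stochastic approximation.** The convergence results of [WGZ+21, NNNM26] allow infinite variance but require a moment of order greater than one. Karandikar, Rao and Vidyasagar [KRV25] allow certain measurement errors without a mean, and leave two-evaluation schemes to future work. In our setting the estimator creates the heavy tail, even when measurements are exact.

**Sources of the methods.** Bounding a Lyapunov exponent from below by subharmonicity is Herman's method [Her83]. The structure in Lemma 3.5 is that of a Hardy martingale [Gar88], without integrability. Pillai and Meng [PM16] use polar coordinates to study dependent ratios of Gaussians.

## 2 Preliminary

Section 2.1 fixes notation. Section 2.2 defines the drift of one step. Section 2.3 collects the standard tools.

### 2.1 Notations

We assume $d\ge2$ and write $\|\cdot\|$ for the Euclidean or spectral norm. The vector $p_{-i}$ is $p$ with its $i$-th entry set to zero, and $p^{(i)}$ is $p$ with that entry negated. The imaginary unit is $\mathbf i$.

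We identify $\mathbb R^d$ with the vectors of $\mathbb R^{d+1}$ whose $0$-th entry vanishes. The unit sphere of $\mathbb R^{d+1}$ is $\mathbb S$. Sums over $i$ run over $[d]$. In Section 3, the constants $c,C>0$ depend only on $d$ and $\nu$ unless a subscript says otherwise.

### 2.2 Basic Definitions

**Definition 2.1.** The law $\nu$ is *regular* if $\mathbb E|p_1|<\infty$ and $\nu$ has a bounded density $\rho$ that is continuous at $0$. It is *peaked* if moreover $\rho(0)=\sup\rho$.

Every symmetric unimodal law with bounded density and finite mean is peaked.

**Definition 2.2** (Drift). Let $\nu$ be regular and $u\in\mathbb S$. For a Lipschitz function $D:\mathbb R^d\to\mathbb R$ with $D(0)=0$, define
$$\Gamma(u,D):=\mathbb E\log\|u-D(p)p^{-1}\|,\qquad \Lambda(u,D):=\sum_i\Big(\sqrt{1-u_i^2}\,\sigma_i(D)-u_i\beta_i(D)\Big),$$
where
$$\sigma_i(D):=\pi\rho(0)\,\mathbb E|D(p_{-i})|,\qquad\beta_i(D):=\mathbb E\,\frac{D(p)-D(p^{(i)})}{2p_i}.$$
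For $D=\langle g,\cdot\rangle$ we write $\Gamma(u,g)$ and $\Lambda(u,g)$.

The function $\Lambda$ is positively homogeneous in $D$, and
$$|\Lambda(u,D)-\Lambda(u,D')|\le C\,\mathrm{Lip}(D-D').\tag{1}$$

### 2.3 Previous Results

**Fact 2.3.**

- *Part 1 (Jensen's formula). Let $P$ be a complex polynomial with $P(0)\neq0$. The mean of $\log|P|$ over the unit circle is at least $\log|P(0)|$, with equality if $P$ has no zero in the open unit disc.*
- *Part 2 (Szarek [Sza76]). For independent uniform signs $\varepsilon_i$, we have $\mathbb E|\sum_iw_i\varepsilon_i|\ge\|w\|/\sqrt2$.*

We also need a standard form of the martingale strong law.

**Lemma 2.4.** *Let $X_t$ and $\eta_t\ge0$ be adapted to $(\mathcal F_t)$, with $\eta_t$ bounded and $\Sigma_T:=\sum_{t<T}\eta_t\to\infty$. Put $\Delta_t:=X_{t+1}-X_t$. If $\mathbb E[\Delta_t^2\mid\mathcal F_t]\le C\eta_t$, then almost surely*
$$X_T=\sum_{t<T}\mathbb E[\Delta_t\mid\mathcal F_t]+o(\Sigma_T).$$

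*Proof.* Since $\sum_t\eta_t/(1+\Sigma_{t+1})^2\le1$, the martingale $\sum_t(\Delta_t-\mathbb E[\Delta_t\mid\mathcal F_t])/(1+\Sigma_{t+1})$ is bounded in $L^2$. It therefore converges, and Kronecker's lemma applies. ∎

## 3 Analysis for One Step

Section 3.1 gives tail bounds. Section 3.2 shows that $\Lambda$ is the first-order term of $\Gamma$, and Section 3.3 bounds it from below. Section 3.4 treats Gaussian steps of any size.

### 3.1 Tail Bounds

**Lemma 3.1.** *Given*

- *a regular law $\nu$, a vector $u\in\mathbb S$, and $a:=(d+1)^{-1/2}$;*
- *a function $D$ with $D(0)=0$ and $\delta:=\mathrm{Lip}(D)<\infty$;*
- *$\xi:=D(p)p^{-1}$ and $\ell:=\log\|u-\xi\|$.*

*Then the following hold.*

- *Part 1. $\Pr[\|\xi\|\ge s]\le C\delta/s$ for all $s>0$.*
- *Part 2. If $\delta\le a/4$ and $0\le r\le a/2$, then $\Pr[\|u-\xi\|\le r]\le C\delta r$.*
- *Part 3. If $\nu$ is Gaussian and $D=\langle g,\cdot\rangle\ne0$, then $\Pr[\|u-\xi\|\le r]\le r/\|g\|$ for all $r\ge0$, and $\Pr[\|\xi\|>1]\ge c\min\{\|g\|,1\}$.*
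- *Part 4. If $\delta\le a/4$, or in the setting of Part 3, then $\mathbb E[\ell^2e^{|\ell|/2}]\le C\delta$.*

*Proof.* **Proof of Part 1.** If $p_i$ has the smallest absolute value among the entries, then $\|p\|\le\sqrt2\|p_{-i}\|$ and $\|p^{-1}\|\le\sqrt d/|p_i|$. Hence
$$\|\xi\|\le\sqrt{2d}\,\delta\,\|p_{-i}\|/|p_i|.\tag{2}$$
Condition on $p_{-i}$, use the bound on the density of $p_i$, and sum over $i$.

**Proof of Part 2.** Choose $j$ with $|u_j|\ge a$. If $j=0$, the event is empty. Otherwise it implies $a|p_j|/2\le|D(p)|\le\delta(|p_j|+\|p_{-j}\|)$, so $|p_j|\le4\delta\|p_{-j}\|/a$. It therefore implies
$$|u_jp_j-D(p)|\le r|p_j|\le4r\delta\|p_{-j}\|/a .$$
For fixed $p_{-j}$, the map $p_j\mapsto u_jp_j-D(p)$ multiplies distances by at least $a/2$. So $p_j$ lies in an interval of length $16r\delta\|p_{-j}\|/a^2$. Now use the density bound.

**Proof of Part 3.** Choose $i$ with $\|g_{-i}\|\ge\|g\|/\sqrt2$. Then $\xi_i=g_i+\|g_{-i}\|Z$ with $Z$ standard Cauchy. The density of $Z$ is at most $1/\pi$, which gives the first bound. The second follows from $\Pr[|\xi_i|>1]\ge\frac12\Pr[\|g_{-i}\||Z|>1]$.

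**Proof of Part 4.** It suffices to integrate the bound $\Pr[|\ell|>t]\le C\delta/(e^t-1)$. For the event $\ell>t$, this bound is Part 1. For the event $\ell<-t$ with $t\le\log(2/a)$, use Part 1 with $s=1-e^{-t}$. For larger $t$, use Part 2 if $\delta\le a/4$ and Part 3 otherwise. ∎

### 3.2 Drift of a Small Step

**Lemma 3.2.** *Let $\nu$ be regular. Uniformly in $u\in\mathbb S$ and $D$, as $\mathrm{Lip}(D)\to0$,*
$$\Gamma(u,D)=\Lambda(u,D)+o(\mathrm{Lip}(D)).$$

*Proof.* The $1$-Lipschitz functions vanishing at $0$ form a compact set under locally uniform convergence. By dominated convergence, $\Lambda$ is jointly continuous in $u$ and such a function. So it suffices to take $u_m\to u$, $1$-Lipschitz $D_m\to D$ and $\delta_m\downarrow0$, and to show that $\Gamma(u_m,\delta_mD_m)/\delta_m\to\Lambda(u,D)$.

Write $\xi=\delta_mD_m(p)p^{-1}$. For $0\le r\le a/2$ put
$$\chi(\xi):=\frac{\xi}{1+\|\xi\|^2},\qquad f_r(u,\xi):=\log\max\{\|u-\xi\|,r\}+\langle u,\chi(\xi)\rangle .$$
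Then $\Gamma(u_m,\delta_mD_m)=\mathbb Ef_0(u_m,\xi)-\langle u_m,\mathbb E\chi(\xi)\rangle$.

**The linear term.** The function $\psi(z):=z/(1+\delta_m^2\|p^{-1}\|^2z^2)$ is $1$-Lipschitz and does not depend on the signs of $p$. Since $p^{(i)}$ has the law of $p$,
$$\frac{\mathbb E\chi_i(\xi)}{\delta_m}=\mathbb E\,\frac{\psi(D_m(p))-\psi(D_m(p^{(i)}))}{2p_i}\longrightarrow\beta_i(D),$$
where the limit holds because the integrand is bounded by $1$.

**The remaining term.** Fix $r>0$. Taylor expansion at $\xi=0$ and the logarithmic growth of $f_r$ give $|f_r(u,\xi)|\le C_r\log(1+\|\xi\|^2)$. Split the expectation according to the index $i$ minimizing $|p_i|$, and substitute $p_i=\delta_mt$:
$$\frac{\mathbb Ef_r(u_m,\xi)}{\delta_m}=\sum_i\mathbb E_{p_{-i}}\int_{\mathbb R} f_r(u_m,\xi)\,\mathbf 1\Big\{\delta_m|t|<\min_{j\ne i}|p_j|\Big\}\rho(\delta_mt)\,dt .$$
By Eq. (2), the integrand is bounded by a constant times $\log(1+2d\|p_{-i}\|^2/t^2)$. The integral of this bound over $t$ is $2\pi\sqrt{2d}\|p_{-i}\|$, which has finite mean. Also $\xi\to D(p_{-i})e_i/t$ pointwise. Hence the display converges to
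$$\rho(0)\sum_i\mathbb E\int_{\mathbb R}f_r\big(u,D(p_{-i})e_i/t\big)\,dt.\tag{3}$$

For large $m$, Part 2 of Lemma 3.1 gives
$$0\le\mathbb E[f_r(u_m,\xi)-f_0(u_m,\xi)]=\int_0^r\Pr[\|u_m-\xi\|\le s]\,\frac{ds}s\le C\delta_mr.$$
Let $r\downarrow0$ and use monotone convergence. It follows that $\mathbb Ef_0(u_m,\xi)/\delta_m$ tends to Eq. (3) with $r=0$.

It remains to evaluate the integral. For real $z$, put $w:=z(u_i+\mathbf i\sqrt{1-u_i^2})$, so that $\|u-ze_i/t\|=|1-w/t|$. Then
$$\int_{\mathbb R}f_0(u,ze_i/t)\,dt=\lim_{T\to\infty}\int_{-T}^T\log\frac{|t-w|}{|t|}\,dt=\frac12\int_{\mathbb R}\log\Big(1+\frac{(\mathrm{Im}\,w)^2}{t^2}\Big)dt=\pi|z|\sqrt{1-u_i^2},$$
where the first step holds because $\chi$ is odd, and the second because a real shift of $w$ does not change the limit. Thus Eq. (3) with $r=0$ equals $\sum_i\sqrt{1-u_i^2}\,\sigma_i(D)$. ∎

### 3.3 The Drift is Positive in Dimension Three and Above

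**Lemma 3.3.** *For $u\in\mathbb S$ and a unit vector $v\in\mathbb R^d$,*
$$\sum_i\sqrt{(1-u_i^2)(1-v_i^2)}\ge d-2+|\langle u,v\rangle|.$$

*Proof.* We may assume $\langle u,v\rangle\ge0$. Let $O$ be the reflection of $\mathbb R^{d+1}$ in the hyperplane $(u+v)^\perp$. Then $Ov=-u$, so $\langle Oe_i,v\rangle=-u_i$. Splitting the unit vectors $Oe_i$ and $e_i$ along $v$ and $v^\perp$ gives
$$O_{ii}\le-u_iv_i+\sqrt{(1-u_i^2)(1-v_i^2)}.$$
Sum over $i\in[d]$, and use $\mathrm{tr}[O]=d-1$ and $O_{00}\le1$. ∎

**Lemma 3.4.** *If $\nu$ is peaked and $d\ge3$, then $\Lambda(u,g)\ge(d-2)\|g\|/10$ for all $u\in\mathbb S$ and $g\in\mathbb R^d$.*

*Proof.* Integrating $\Pr[|p_1|>s]\ge1-2\rho(0)s$ gives $\mathbb E|p_1|\ge1/(4\rho(0))$. Conditioning on the signs of $p$ and using Part 2 of Fact 2.3 gives $\mathbb E|\langle g_{-i},p\rangle|\ge\mathbb E|p_1|\cdot\|g_{-i}\|/\sqrt2$. So $\sigma_i(g)\ge\theta\|g_{-i}\|$, where $\theta:=\pi/(4\sqrt2)\in(0.55,1)$. Also $\beta_i(g)=g_i$. For $\|g\|=1$, Lemma 3.3 now gives
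$$\Lambda(u,g)\ge\theta(d-2+|\langle u,g\rangle|)-|\langle u,g\rangle|\ge\theta(d-1)-1\ge(d-2)/10 .$$
The general case follows by homogeneity. ∎

### 3.4 Gaussian Steps of Any Size

**Lemma 3.5.** *Let $\nu$ be Gaussian and $y:=u-\langle g,p\rangle p^{-1}$. For distinct $i,j\in[d]$ with $(u_i,u_j)\neq0$,*
$$\mathbb E\log(y_i^2+y_j^2)\ge\log(u_i^2+u_j^2).$$

*Proof.* Write $(p_i,p_j)=r(\cos\phi,\sin\phi)$, and condition on $r$ and the other entries of $p$. Then $\omega:=e^{-\mathbf i\phi}$ is uniform on the unit circle. Put $z:=u_i+\mathbf iu_j$, $\gamma:=g_i+\mathbf ig_j$ and $w:=\sum_{k\ne i,j}g_kp_k$. We have
$$\frac1{p_i}+\frac{\mathbf i}{p_j}=\frac{\mathbf i\omega}{r\sin\phi\cos\phi}=\frac{-4\omega^3}{r(1-\omega^4)},\qquad\langle g,p\rangle=\frac r2(\gamma\omega+\bar\gamma\omega^{-1})+w .$$
Therefore
$$(1-\omega^4)(y_i+\mathbf iy_j)=z+2\bar\gamma\omega^2+\frac{4w}r\omega^3+(2\gamma-z)\omega^4.\tag{4}$$
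The right side is a polynomial in $\omega$ with constant term $z$. Apply Part 1 of Fact 2.3 to this polynomial, and the equality case to $1-\omega^4$. The positive part of $\log(y_i^2+y_j^2)$ is integrable by Lemma 3.1, so we may remove the conditioning. ∎

**Lemma 3.6.** *Let $\nu$ be Gaussian.*

- *Part 1. $\Gamma(u,g)\ge0$ for all $u\in\mathbb S$ and $g\in\mathbb R^d$.*
- *Part 2. If $d\ge3$, then for each $M$ there is $c_M>0$ such that $\Gamma(u,g)\ge c_M\|g\|$ for all $u\in\mathbb S$ and $\|g\|\le M$.*

*Proof.* **Proof of Part 1.** For $1\le i<j\le d$, put $w_{ij}:=(u_i^2+u_j^2)/(d-1)$, so that $u_0^2+\sum w_{ij}=1$. When $w_{ij}>0$, put $T_{ij}:=(y_i^2+y_j^2)/(u_i^2+u_j^2)$. Then
$$\log\|y\|^2\ge\log\Big(u_0^2+\sum_{w_{ij}>0}w_{ij}T_{ij}\Big)\ge\sum_{w_{ij}>0}w_{ij}\log T_{ij},\tag{5}$$
where the first step drops the pairs of weight zero, and the second follows from concavity. Take expectations and use Lemma 3.5.

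**Proof of Part 2.** Suppose that $g\ne0$ and $\Gamma(u,g)=0$. Then both steps of Eq. (5) are almost surely equalities, so $y_i^2+y_j^2=\|y\|^2(u_i^2+u_j^2)$ for every pair. Since $d\ge3$, this forces $y_i^2=\|y\|^2u_i^2$ for every $i\in[d]$. By continuity, these identities hold at every $p$ with nonzero entries.

If $g_{-i}\ne0$, fix $p_{-i}$ with $\langle g,p_{-i}\rangle\neq0$ and let $p_i\to0$. Then $y_i^2/\|y\|^2\to1$, so $u_i^2=1$. But at least $d-1\ge2$ indices have $g_{-i}\ne0$, which contradicts $\|u\|=1$.

Thus $\Gamma(u,g)>0$ for $g\ne0$. The function $\Gamma$ is continuous in $(u,g)$, because Part 4 of Lemma 3.1 gives uniform integrability. Lemmas 3.2 and 3.4 give $\Gamma(u,g)\ge\|g\|/20$ for small $g$. Compactness covers the remaining $g$. ∎

## 4 Drift Analysis for Softmax Loss

We now treat the actual difference quotient. Section 4.1 shows that its first-order drift is positive everywhere. Section 4.2 turns this into a bound for each iteration.

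**Assumption 4.1.** We have $d\ge3$, the law $\nu$ is peaked, and $H\succ0$. The scales lie in a compact set $\mathcal E\subset[0,\infty)$. At least one of the following holds:

- (a) $0\notin\mathcal E$ and $\nabla L(0)\ne0$;
- (b) the batch gradients $\nabla L_{\mathcal B}$ have no common zero.

Case (a) contains the fixed scale of [DLMS23]. Case (b) allows $\epsilon_t\to0$ whenever there is mini-batch noise at every stationary point of $L$.

### 4.1 First-Order Drift

Write $L_{\mathcal B}(x)=\frac12x^\top H_{\mathcal B}x+h_{\mathcal B}(x)$, where $h_{\mathcal B}$ is the softmax part and $\mathbb E_{\mathcal B}H_{\mathcal B}=H$. The softmax entries lie in $[0,1]$, and their derivatives are polynomials in these entries. So $h_{\mathcal B}$ is real analytic and bounded, with bounded first and second derivatives. Let $K$ bound all $\|H_{\mathcal B}\|$ and $\mathrm{Lip}(h_{\mathcal B})$, and let $\lambda>0$ be the least eigenvalue of $H$.

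The difference quotient is
$$D_{x,\epsilon,\mathcal B}(p):=\frac12\int_{-1}^1\langle\nabla L_{\mathcal B}(x+s\epsilon p),p\rangle\,ds,$$
and this formula extends it continuously to $\epsilon=0$. It vanishes at $p=0$, and
$$\mathrm{Lip}\big(D_{x,\epsilon,\mathcal B}-\langle H_{\mathcal B}x,\cdot\rangle\big)\le K.\tag{6}$$

For $R\ge1$, put $N:=\sqrt{R^2+\|x\|^2}$, $u:=(R,x)/N\in\mathbb S$ and $V(x):=\log N$.

**Lemma 4.2.** *Under Assumption 4.1, there are $c_1>0$ and $R_0\geq1$ such that for all $R\ge R_0$, $x\in\mathbb R^d$ and $\epsilon\in\mathcal E$,*
$$\mathbb E_{\mathcal B}\,\Lambda(u,D_{x,\epsilon,\mathcal B})\ge c_1(1+\|x\|).$$

*Proof.* By Eqs. (1) and (6) and Lemma 3.4, the left side is at least
$$\mathbb E_{\mathcal B}\|H_{\mathcal B}x\|/10-CK\ge\lambda\|x\|/10-CK.$$
This proves the claim for $\|x\|\ge r_1$, for some $r_1$ independent of $R$.

For $\|x\|\le r_1$, we have $|u_i|\le r_1/R$ for $i\in[d]$. So as $R\to\infty$, the left side converges uniformly to the continuous function $S(x,\epsilon):=\mathbb E_{\mathcal B}\sum_i\sigma_i(D_{x,\epsilon,\mathcal B})$. By compactness, it suffices to show that $S$ never vanishes.

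Suppose $S(x,\epsilon)=0$. Since $\rho>0$ near $0$, each $D_{x,\epsilon,\mathcal B}$ vanishes near the origin on every coordinate hyperplane. By analyticity, $D_{x,\epsilon,\mathcal B}(te_j)=0$ for all $t$ and $j$. Dividing by $t$ and letting $t\to0$ gives $\nabla L_{\mathcal B}(x)=0$ for every batch, which contradicts (b).

In case (a), also let $t\to\infty$. Since $h_{\mathcal B}$ is bounded and $\epsilon>0$, this gives $H_{\mathcal B}x=0$. Averaging over batches gives $x=0$ and then $\nabla L(0)=0$, which contradicts (a). ∎

### 4.2 Growth per Iteration

**Lemma 4.3.** *Under Assumption 4.1, there are $\bar\eta,R,c,C>0$ such that one step from any $x$ to $x'$, with $0\le\eta\le\bar\eta$ and $\epsilon\in\mathcal E$, satisfies*
$$\mathbb E[V(x')-V(x)]\ge c\eta,\qquad\mathbb E[(V(x')-V(x))^2]\le C\eta .$$
*If $\nu$ is Gaussian, $\bar\eta$ may be prescribed arbitrarily.*

*Proof.* Put $D:=(\eta/N)D_{x,\epsilon,\mathcal B}$ and $\delta:=\eta(1+\|x\|)/N$. Then
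$$V(x')-V(x)=\log\|u-D(p)p^{-1}\|,\qquad\mathrm{Lip}(D)\le K\delta,\qquad\eta/R\le\delta\le2\eta .$$

**Small steps.** By Lemmas 3.2 and 4.2, there is $\delta_0>0$, independent of $R\ge R_0$, such that the mean increment is at least $c_1\delta/2$ when $\delta\le\delta_0$. Decrease $\delta_0$ so that Part 4 of Lemma 3.1 applies. Then the second moment is at most $C\delta$. This proves the lemma with $\bar\eta=\delta_0/2$.

**Large Gaussian steps.** Let $\bar\eta$ be given, and suppose $\delta>\delta_0$. Then $1+\|x\|>\delta_0R/\bar\eta$, so $\|x\|\ge1$ once $R$ is large. The vectors $g_{\mathcal B}:=(\eta/N)H_{\mathcal B}x$ then satisfy
$$\|g_{\mathcal B}\|\le M:=K\bar\eta,\qquad\mathbb E_{\mathcal B}\|g_{\mathcal B}\|\ge\lambda\delta_0/2.$$
Let $x'':=x-\eta\langle H_{\mathcal B}x,p\rangle p^{-1}$. By Lemmas 3.6 and 3.1, $V(x'')-V(x)$ has mean at least $c_M\lambda\delta_0/2$ and second moment at most $CM$. Moreover,
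$$|V(x')-V(x'')|\le\log\Big(1+\frac{\|x'-x''\|}R\Big)\le\log\Big(1+\frac{M\|p\|\|p^{-1}\|}R\Big),$$
where the first step holds because $e^V$ is $1$-Lipschitz and at least $R$, and the second follows from Eq. (6).

The right side does not depend on $x$ and tends to $0$ in $L^2$ as $R\to\infty$. So for large $R$, the true increment has mean at least $c_M\lambda\delta_0/4$ and bounded second moment. Since $\delta_0/2\le\eta\le\bar\eta$, both claims follow. ∎

## 5 Divergence Analysis

Section 5.1 proves divergence on the softmax loss. Section 5.2 handles arbitrary step-size rules. Section 5.3 locates the critical dimension.

### 5.1 Global Divergence on the Softmax Loss

**Theorem 5.1** (Formal version of Theorem 1.3). *Under Assumption 4.1, there are $\bar\eta,c>0$ with the following property. Given*

- *any starting point $x_0$ and any scales $\epsilon_t\in\mathcal E$;*
- *any step sizes $\eta_t\in[0,\bar\eta]$ with $\sum_t\eta_t=\infty$,*

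*the iterates of Definition 1.2 almost surely satisfy*
$$\liminf_{T\to\infty}\frac{\log\|x_T\|}{\sum_{t<T}\eta_t}\ge c\qquad\text{and}\qquad L(x_T)\to\infty.$$
*If $\nu$ is Gaussian, $\bar\eta$ may be prescribed arbitrarily.*

*Proof.* Lemmas 4.3 and 2.4 give $\liminf_TV(x_T)/\Sigma_T\ge c$. The claims follow because $V(x)-\log\|x\|\to0$ as $\|x\|\to\infty$, and $L(x)\ge\lambda\|x\|^2/2$. ∎

### 5.2 No Step-Size Rule Helps

**Theorem 5.2** (Formal version of Theorem 1.4). *Given*

- *a filtration $(\mathcal F_t)$ and arbitrary $\mathcal F_t$-measurable vectors $g_t\in\mathbb R^d$;*
- *vectors $p(t)\sim\mathcal N(0,I_d)$ that are $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$;*
- *fixed points $x_0\ne x^*$, and $x_{t+1}:=x_t-\xi_t$ with $\xi_t:=\langle g_t,p(t)\rangle p(t)^{-1}$.*

*Then the following hold.*

- *Part 1. If $d\ge2$, then $\Pr[x_t\to x^*]=0$.*
- *Part 2. If $d\ge3$, there is $\alpha>0$ depending only on $d$ such that for all $r>0$,*
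$$\Pr\big[\inf_t\|x_t-x^*\|\le r\|x_0-x^*\|\big]\le r^\alpha .$$

*Proof.* Take $x^*=0$. By Part 3 of Lemma 3.1, almost surely no $x_t$ equals $0$.

**Proof of Part 1.** For an integer $M\ge\|x_0\|$, let $\tau$ be the first $t$ with $\|x_t\|>M$ or $\sum_{s\le t}\|g_s\|>M$. Then
$$\log\|x_{t\wedge\tau}\|\le\log(M+1)+\sum_{s<\tau}\log^+\|\xi_s\| .$$
Part 1 of Lemma 3.1 gives $\mathbb E[\log^+\|\xi_s\|\mid\mathcal F_s]\le C\|g_s\|$, so the right side is integrable. By Part 1 of Lemma 3.6, the left side is a submartingale. It therefore has a finite limit, and $\Pr[x_t\to0,\ \tau=\infty]=0$.

On the event $x_t\to0$, only finitely many $\|\xi_t\|$ exceed $1$. Lévy's conditional Borel–Cantelli lemma and Part 3 of Lemma 3.1 give $\sum_t\|g_t\|<\infty$ almost surely on this event. Hence $\tau=\infty$ for some $M$, and the event is null.

**Proof of Part 2.** We find $\alpha\in(0,1/2]$ such that $\mathbb Ee^{-\alpha\ell}\le1$ for all $u$ and $g$, where $\ell=\log\|u-\langle g,p\rangle p^{-1}\|$. If $\|g\|\le4$, then
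$$\mathbb Ee^{-\alpha\ell}\le1-\alpha\,\mathbb E\ell+\alpha^2\,\mathbb E[\ell^2e^{|\ell|/2}]\le1-\alpha(c_4-C\alpha)\|g\|,$$
where the first step follows from Taylor's theorem, and the second from Lemmas 3.6 and 3.1. Choose $\alpha\le c_4/C$. If $\|g\|\ge4$, Part 3 of Lemma 3.1 gives $\mathbb Ee^{-\ell/2}\le2\|g\|^{-1/2}\le1$, and concavity gives $\mathbb Ee^{-\alpha\ell}\le1$.

So $\|x_t\|^{-\alpha}$ is a nonnegative supermartingale. The maximal inequality finishes the proof. ∎

**Remark 5.3.** Averaging $k$ independent estimates at one point amounts to $k$ steps of this process. Heavy-ball momentum, Nesterov momentum and iterate averaging, with preset coefficients, produce outputs $x_0-\sum_{t<T}c_{T,t}\xi_t$ with deterministic $c_{T,t}$. Apply Part 2 to the vectors $c_{T,t}g_t$. For $d\geq3$ and every $T$, the output is within $r\|x_0-x^*\|$ of $x^*$ with probability at most $r^\alpha$.

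### 5.3 The Critical Dimension

The loss $\frac12\|x\|^2$ is the instance of Definition 1.1 with $n=d$, $A_j=\mathbf 1_de_j^\top$, $b_j=\mathbf 1_d/d$ and $W=I/\sqrt d$. With full batches and a constant step, SPSA on it reads
$$x_{t+1}=x_t-\eta\langle x_t,p\rangle p^{-1}.\tag{7}$$

**Proposition 5.4.** *Let $x_0\ne0$ in Eq. (7). Almost surely, every limit point of $\frac1t\log\|x_t\|$ equals*

- *$(d-2)\eta+o(\eta)$, if $\nu$ is Gaussian;*
- *exactly $0$, if $\nu$ is Gaussian, $d=2$ and $\eta\le1/2$;*
- *$(\pi/4-1)\eta+o(\eta)$, if $\nu$ is uniform on $[-1,1]$ and $d=2$.*

*Proof.* Let $u\in\mathbb R^d$ be a unit vector. For the Gaussian law, $\sigma_i(u)=\sqrt{1-u_i^2}$, so $\Lambda(u,u)=d-2$. For the uniform law in the plane, $\sigma_i(u)=\frac\pi4\sqrt{1-u_i^2}$, so $\Lambda(u,u)=\pi/4-1$. Lemma 3.2 gives the drift in these two cases.

In the second case, the polynomial in Eq. (4) is $z+2\eta\bar z\omega^2-(1-2\eta)z\omega^4$. By the triangle inequality it has no zero in the open disc, so $\Gamma(u,\eta u)=0$. In all three cases, conclude with Part 4 of Lemma 3.1 and Lemma 2.4. ∎

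## 6 Convergence Analysis

We now drop the density assumption and write $F(s):=\Pr[|p_1|\le s]$. Section 6.1 shows that $F(s)=o(s)$ is sufficient for convergence. Section 6.2 shows that it is necessary.

### 6.1 The Condition is Sufficient

**Theorem 6.1** (Sufficiency in Theorem 1.5). *Given*

- *a law $\nu$ with $\mathbb E[p_1^4]<\infty$ and $F(s)=o(s)$;*
- *finitely many $l$-smooth functions $L_{\mathcal B}$ whose average $L$ is $\mu$-strongly convex with minimizer $x^*$;*
- *i.i.d. errors $\zeta$ with $\mathbb E[\zeta^2]<\infty$, independent of everything else, added to the loss differences;*
- *an accuracy $R>0$ and a fixed scale $0<\epsilon\le\mu R/(4\sqrt d\,l\,\mathbb E\|p\|)$.*

*Then for all sufficiently small constant $\eta$, and all $x_0$ and $t$,*
$$\mathbb E\|x_t-x^*\|^{1/2}\le(1-\eta\mu/4)^t\,(R^2+\|x_0-x^*\|^2)^{1/4}+2\sqrt R .$$

This applies in particular to every strongly convex softmax loss.

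*Proof.* Take $x^*=0$, $N:=\sqrt{R^2+\|x\|^2}$ and $u:=(R,x)/N$. Let $D(p)$ be the noisy difference quotient at $x$, and let $\xi:=(\eta/N)D(p)p^{-1}$. All estimates below are uniform in $x$.

Let $G$ be the event $\min_i|p_i|>\eta$. Concavity of the fourth root on $G$, and the triangle inequality off $G$, give
$$\|u-\xi\|^{1/2}\le1+\mathbf 1_G\big(-\tfrac12\langle u,\xi\rangle+\tfrac14\|\xi\|^2\big)+\mathbf 1_{G^c}\|\xi\|^{1/2}.\tag{8}$$
When $|p_i|$ is smallest, smoothness gives $\|\xi\|\le C\eta(1+\|p_{-i}\|^2+|\zeta|)/|p_i|$, with $C$ independent of $x$ and $\eta$. By independence and integration by parts,
$$\mathbb E[\mathbf 1_G\|\xi\|^2]\le C\eta^2\int_\eta^\infty\frac{F(s)}{s^3}\,ds=o(\eta),$$
$$\mathbb E[\mathbf 1_{G^c}\|\xi\|^{1/2}]\le CF(\eta)+C\sqrt\eta\int_0^\eta\frac{F(s)}{s^{3/2}}\,ds=o(\eta).$$

The event $G$ is invariant under sign changes, so
$$\mathbb E[\mathbf 1_G\xi_i]=\frac\eta N\,\mathbb E\Big[\mathbf 1_G\frac{D(p)-D(p^{(i)})}{2p_i}\Big].$$
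The quotient is the average of $\partial_iD$ over the segment from $p^{(i)}$ to $p$. It therefore differs from $\partial_iL_{\mathcal B}(x)$ by at most $l\epsilon\|p\|$. Strong convexity and the choice of $\epsilon$ give
$$\mathbb E[\mathbf 1_G\langle u,\xi\rangle]\ge\eta\mu\Pr[G]\,(1-R^2/N^2)-\eta\mu/4 .$$

Since $\Pr[G]\to1$, Eq. (8) yields $\mathbb E\|u-\xi\|^{1/2}\le1-\eta\mu/4+\eta\mu R^2/(2N^2)$ for small $\eta$. Let $N_t$ be the value of $N$ at $x_t$. Multiplying by $N^{1/2}$ and using $N\ge R$, we obtain
$$\mathbb E[N_{t+1}^{1/2}\mid x_t]\le(1-\eta\mu/4)N_t^{1/2}+\eta\mu\sqrt R/2 .$$
Iterating this inequality proves the theorem. ∎

### 6.2 The Condition is Necessary

**Theorem 6.2** (Necessity in Theorem 1.5). *Given a law $\nu$ such that*

- *$\mathbb E[p_1^4]$ and $\mathbb E[\log^2|p_1|]$ are finite;*
- *$\limsup_{s\to0}F(s)/s>0$.*

*Then for every sufficiently large $d$, there are arbitrarily small $\eta>0$ for which Eq. (7), started at any $x_0\neq0$, almost surely satisfies $\liminf_t\frac1t\log\|x_t\|>0$.*

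*Proof.* Eq. (7) is invariant under scaling of $p$, so assume $\mathbb E[p_1^2]=1$. Fix a unit vector $x$ and $\eta\le1/(2d)$. Put $q:=p^{-1}$, $y:=(I-\eta qp^\top)x$ and
$$s:=\eta\langle x,p\rangle\|q\|,\qquad\gamma:=\frac{\langle x,q\rangle}{\|q\|},\qquad S:=\eta\|p\|\|q\|,\qquad w:=\frac{2\gamma s}{1+s^2}.$$
Then $|s|\le S$ and $\|y\|^2=(1+s^2)(1-w)$. Since $p^\top q=d$, the inverse of $I-\eta qp^\top$ is $I+\frac{\eta}{1-\eta d}qp^\top$. Hence
$$|\log\|y\||\le\log(1+2S).\tag{9}$$

We claim that for an absolute constant $C_0$,
$$\log\|y\|^2\ge\log(1+s^2)-w-C_0\gamma^2\log(1+S^2).\tag{10}$$
Note that $|w|\le|\gamma|\min\{1,2S\}$. If $w\le1/2$, the claim follows from $\log(1-w)\ge-w-w^2$. If $w>1/2$, then $|\gamma|>1/2$ and $S>1/4$. The claim then follows from $-\log(1-w)\le2\log(1+2S)+\log(1+S^2)$, which is a consequence of Eq. (9).

We bound the three terms of Eq. (10) using the continuous function $\varphi(\eta):=\mathbb E\log(1+\eta^2/p_1^2)$.

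**First term.** At least $d-1$ indices satisfy $x_i^2\le1/2$. For such an $i$, put $X:=\langle x_{-i},p\rangle$. Then $\mathbb E[X^2]\ge1/2$ and $\mathbb E[X^4]\le3\,\mathbb E[p_1^4]\,\mathbb E[X^2]^2$. The Paley–Zygmund inequality gives $\Pr[|X|\ge1/2]\ge c_0:=1/(12\,\mathbb E[p_1^4])$.

Choose $\kappa>0$ with $dF(\kappa)\le c_0/2$. Given $p_i$, by symmetry, with probability at least $c_0/4$ we have
$$|X|\ge1/2,\qquad Xx_ip_i\ge0,\qquad\min_{j\ne i}|p_j|>\kappa.$$
In that case $\log(1+s^2)\ge\frac14\log(1+\eta^2/p_i^2)$. The events $\{|p_i|\le\kappa<\min_{j\ne i}|p_j|\}$ are disjoint, so
$$\mathbb E\log(1+s^2)\ge\frac{c_0(d-1)}{16}\big(\varphi(\eta)-\eta^2/\kappa^2\big).$$

**Second term.** With the $1$-Lipschitz function $\psi(z):=z/(1+\eta^2\|q\|^2z^2)$, sign symmetry gives
$$\mathbb Ew=2\eta\sum_ix_i\,\mathbb E\,\frac{\psi(\langle x,p\rangle)-\psi(\langle x,p^{(i)}\rangle)}{2p_i}\le2\eta .$$

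**Third term.** We have
$$\mathbb E[\gamma^2\log(1+S^2)]=\frac1d\,\mathbb E\log(1+S^2)\le\mathbb E\log\Big(1+\frac{\eta^2\|p\|^2}{p_1^2}\Big)\le\eta^2+\varphi(\sqrt d\,\eta),$$
where the first step follows from invariance under signed permutations, the second from subadditivity of $\log(1+\cdot)$, and the third from concavity in $\|p_{-1}\|^2$.

**Choice of the step size.** Put $h(\eta):=\varphi(\eta)/\eta$. Since $\varphi(\eta)\ge F(\eta)\log2$, we have $h^*:=\limsup_{\eta\to0}h(\eta)>0$. If $h^*<\infty$, choose $\eta_m\to0$ with $h(\eta_m)\to h^*$. If $h^*=\infty$, let $\eta_m$ maximize $h$ on $[1/m,1]$, so that again $\eta_m\to0$.

In both cases there is $a_0>0$, depending only on $\nu$, such that for each $d$ and all large $m$,
$$\varphi(\eta_m)\ge a_0\eta_m,\qquad\varphi(\sqrt d\,\eta_m)\le2\sqrt d\,\varphi(\eta_m).$$
Combining the three bounds gives, uniformly in $x$ as $m\to\infty$,
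$$\mathbb E\log\|y\|^2\ge\varphi(\eta_m)\Big(\frac{c_0(d-1)}{16}-2C_0\sqrt d-\frac2{a_0}-o(1)\Big).$$
For large $d$, this is positive for all large $m$. By Eq. (9) and the moment assumptions, the increments of $\log\|x_t\|$ have bounded conditional second moments. Lemma 2.4 completes the proof. ∎

## References

[Cao14] X. Cao. Non-Bernoulli perturbation distributions for small samples in simultaneous perturbation stochastic approximation. arXiv:1405.0769, 2014.

[DLMS23] Y. Deng, Z. Li, S. Mahadevan, and Z. Song. Zero-th order algorithm for softmax attention optimization. arXiv preprint, July 2023.

[DLS23] Y. Deng, Z. Li, and Z. Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

[Gar88] D. J. H. Garling. On martingales with values in a complex Banach space. *Math. Proc. Cambridge Philos. Soc.*, 104, 1988.

[GV01] L. Gerencsér and Zs. Vágó. The mathematics of noise-free SPSA. In *IEEE Conference on Decision and Control*, 2001.

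[Her83] M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 58, 1983.

[KRV25] R. L. Karandikar, B. V. Rao, and M. Vidyasagar. Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343, 2025.

[MGN+23] S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. arXiv:2305.17333, 2023.

[NNNM26] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

[NS17] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17:527–566, 2017.

[PM16] N. S. Pillai and X.-L. Meng. An unexpected encounter with Cauchy and Lévy. *Ann. Statist.*, 44, 2016.

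[Spa92] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 37(3):332–341, 1992.

[Spa03] J. C. Spall. *Introduction to Stochastic Search and Optimization*. Wiley, 2003.

[SS98] P. Sadegh and J. C. Spall. Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 43:1480–1484, 1998.

[Sza76] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58:197–208, 1976.

[WGZ+21] H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli, and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. arXiv:2102.10346, 2021.
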